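# Minimax Group Fairness without an Oracle: Algorithms and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimax group fairness for linear classifiers under the 0/1 loss. Existing guarantees assume an oracle for weighted error minimization and produce randomized models. We remove the oracle when the features of each group are log-concave, with arbitrary means, covariances and labels, and we determine how well the problem can be approximated. Let $\kappa$ be the largest factor by which adding linear classifiers together can increase their error. It is an absolute constant between $e$ and $3e-1$. For every fixed $\epsilon>0$, we find in polynomial time a single halfspace with worst-group error at most $\kappa\cdot\mathrm{OPT}+\epsilon$, for any number of groups. Every smaller factor is NP-hard. A second algorithm, polynomial also in $1/\epsilon$, achieves a factor $O(m\log^2(2m))$ when each group is a mixture of $m$ log-concave distributions, where factors below $em$ are NP-hard. For false positive and false negative rates with log-concave classes, the threshold is exactly $e$. In contrast, weighted error over log-concave groups is NP-hard to approximate within any constant.

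## 1 Introduction

A classifier that serves several groups can be judged by its error on the group it serves worst. Minimizing this quantity is known as *minimax group fairness* [15, 25]. Unlike equality of error rates, it never calls for raising one group's error merely to match another's. Diana, Gill, Kearns, Kenthapadi and Roth [15] reduce the problem to weighted empirical risk minimization (WERM). Their reduction is efficient for convex losses. For classification, however, WERM is intractable even over halfspaces [18]. They therefore substitute heuristics such as logistic regression, and point out that their guarantees for 0/1 error are then lost.

One might try to close this gap with distributional assumptions. Suppose, for example, that the features of each group are Gaussian. We can then learn a good halfspace for each group separately. But separate models need group membership at prediction time, and they conflict when groups overlap. Nor does the assumption rescue the reduction, because its oracle is called on mixtures of the groups, and a mixture of many Gaussians can imitate any data set.

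We show that in this setting the reduction leads to a harder problem than the one it starts from. A model has worst-group error at most $\gamma$ exactly when it lies in a sublevel set of each group's error. If these sets were convex, their intersection would be convex too, however many groups there were. Weighted sums of errors have no such closure property. The relevant quantity is therefore the *convexity gap* $\kappa$: the factor by which error can grow on the convex hull of a sublevel set.

Our contributions are the following.

1. First, we prove that the convexity gap is the exact approximation threshold for minimax fairness over log-concave groups, and likewise over Gaussian groups. The factor $\kappa$ is achievable in polynomial time up to any fixed additive error (Theorem 1). Every smaller factor is NP-hard (Theorem 4).
2. Second, we give an algorithm that is polynomial in all parameters, including $1/\epsilon$. It allows each group to be close to a mixture of $m$ log-concave distributions, and its approximation factor is optimal up to $O(\log^2(2m))$ (Theorem 2).
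3. Third, we show that the threshold for false positive and false negative rates with log-concave classes is $e$ (Theorem 3).
4. Finally, we show that weighted error over log-concave groups has no constant-factor approximation unless P = NP, even when some halfspace is accurate on every group (Theorem 5).

Each algorithm outputs one deterministic halfspace that does not use group membership. Groups may overlap. The approximation factors depend on neither the dimension nor the number of groups.

### 1.1 Related Work

Martinez et al. [25] proposed minimax fairness for classification. The reduction of [15], like those in robust optimization [10] and multi-distribution learning [19], uses no-regret dynamics and in general returns a randomized model. Larsen et al. [21] show that finding an optimal deterministic model can be hard even when error minimization is easy. Our separation runs in the other direction. Oracle-free algorithms are known for the squared loss, both for linear regression [24] and, approximately, for a single neuron [8]. They do not address 0/1 error.

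For a *single* distribution, constant-factor agnostic learners are known for homogeneous halfspaces under isotropic log-concave features [3] and for general halfspaces under Gaussian features [14]. Zheng [30] recently obtained a proper constant-factor learner for general halfspaces under log-concave features; see also [13]. This is the closest result to Theorem 2, and corresponds to one group with one component. For one Gaussian group, the factor $1$ is achievable for fixed $\epsilon$ [11], so the Gaussian threshold found here is caused by the minimax objective. We know of no earlier polynomial-time algorithm that finds a halfspace within an absolute constant factor of the minimax 0/1 error for arbitrary log-concave groups.

Several of our tools have precedents. Reducing dimension through the gradient second-moment matrix of a polynomial comes from the Gaussian learner of [11]. Our version uses the recently proved Kannan–Lovász–Simonovits (KLS) conjecture [4, 6]. Splitting a sample along quadratic polynomials follows [12], and we analyze it by recursive Cheeger cuts as in [20]. Approximate centroid cuts appear in [5], and Section 5 is related to convex approximations of chance constraints [26]. Converting every gap of a relaxation into hardness is the paradigm of Raghavendra [27], although we need no Unique Games assumption. Our decoding step resembles those used for promise satisfiability [2, 7].

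## 2 Framework and Preliminaries

There are $K$ groups. Group $k$ has a distribution $D_k$ over $(x,y)\in\mathbb R^d\times\{\pm1\}$ from which we can sample. We assume nothing about the labels. Write $\bar x=(1,x)$ and identify $w\in\mathbb R^{d+1}$ with the affine function $w(x)=\langle w,\bar x\rangle$. The classifier $h_w$ predicts $+1$ if $w(x)>0$ and $-1$ otherwise. For $\rho\in[0,1]$, define

$$\mathrm{err}_k(w)=\Pr_{D_k}[h_w(x)\ne y],\qquad \mathrm{err}^\rho_k(w)=\Pr_{D_k}\big[\,y\,w(x)\le\rho\,|w|\,|\bar x|\,\big].$$

Thus $\mathrm{err}^0_k$ counts ties as mistakes. We omit $k$ when considering one group. Our benchmark is

$$\mathrm{OPT}_\rho=\inf_w\max_{1\le k\le K}\mathrm{err}^\rho_k(w).\tag{1}$$

As $\rho\to0$, this decreases to $\mathrm{OPT}=\inf_w\max_k\mathrm{err}_k(w)$. The parameter $\rho$ measures precision: as in linear programming, running times depend on it only through $\log(1/\rho)$. We count arithmetic operations on real numbers. More generally, we call targets $\gamma_1,\dots,\gamma_K$ *$\rho$-feasible* if some $w^*\neq0$ has $\mathrm{err}_k^\rho(w^*)\le\gamma_k$ for all $k$.

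The benchmark in (1) is the best single halfspace, whereas [15] compares with the best distribution over models. A single halfspace cannot compete with the latter within a dimension-free factor. To see this, make the vertices of a simplex positive singleton groups and its center a negative one. Then $\mathrm{OPT}=1$, while a distribution achieves $1/(d+2)$.

**Definition 1 (Convexity gap).** Let $\mathcal P$ be a family of feature distributions, in any dimensions. Its convexity gap $\kappa(\mathcal P)$ is the least $\kappa$ such that

$$\Pr\Big[y\sum_{i=1}^r v_i(x)<0\Big]\le\kappa\cdot\max_i\mathrm{err}^0(v_i)$$

for every labeled distribution with features in $\mathcal P$, every $r$, and all affine functions $v_1,\dots,v_r$.

We write $\mathcal G$ for the Gaussians, $\mathcal L$ for the log-concave distributions, and $\mathcal L_m$ for mixtures of at most $m$ members of $\mathcal L$. Degenerate distributions, including point masses, are allowed.

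Besides standard VC uniform convergence, we use the following results.

**Fact 1.** Let $x$ be log-concave.

(a) It has a density on the affine hull of its support. Affine images, products, and conditioning on convex sets preserve log-concavity [23].

(b) If $x$ is real with mean $0$ and variance $1$, then $\Pr[x\le0]\ge1/e$. Its density at $z$ is at most $\min\{1,Ce^{-c|z|}\}$ for absolute constants $C,c>0$ [17, 23].

(c) Every polynomial $p$ of degree at most $q$ satisfies $\mathbb Ep^4\le C_q(\mathbb Ep^2)^2$, where $C_q$ depends only on $q$. Every affine $f$ with $\mathbb Ef^2=1$ satisfies $\Pr[|f|\le t]=O(t)$ [9].

(d) (KLS.) For an absolute constant $C_P$, every smooth $f$ satisfies $\operatorname{Var}f\le C_P\|\operatorname{Cov}(x)\|_{\rm op}\,\mathbb E|\nabla f|^2$ [4, 6].

Part (d) is classical for Gaussians. Theorem 2 needs it only for quadratic $f$, a case proved earlier by Letwin [22].

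## 3 Two Player Game Formulation

As in [15], a learner proposes models and a regulator responds. Here the regulator answers with a linear constraint on the model instead of a weighting of the groups.

**Definition 2 (Regulator).** Fix a group and a target $\gamma$, and let $F=\{v:\mathrm{err}^0(v)\le\gamma\}$. A *$(c,\epsilon)$-regulator* receives $w$ and a confidence parameter $\delta$, draws fresh samples, and satisfies the following with probability at least $1-\delta$.

- It accepts only if $\mathrm{err}(w)\le c\gamma+\epsilon$.
- If it does not accept and $F\ne\emptyset$, it returns a *cut*: a linear functional $\ell$ with $\ell(w)\le0<\ell(v)$ for all $v\in F$.

We always have $c\ge1$, so we may assume $\gamma<1$.

> **Algorithm 1: MinimaxCut**
>
> **Input:** targets $\gamma_k$, precision $\rho>0$, and a regulator for each group.
>
> 1. Let $\mathcal E$ be the ball of radius $2$ about the origin in $\mathbb R^{d+1}$.
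> 2. Repeat for $T=\lfloor2(d+1)(d+2)\ln(2/\rho)\rfloor+1$ rounds:
>    - Send the center $w$ of $\mathcal E$ to every regulator. If all accept, output $w$.
>    - Otherwise take a returned cut $\ell\neq0$, stopping with failure if there is none. Replace $\mathcal E$ by the smallest ellipsoid containing $\{v\in\mathcal E:\ell(v)\ge\ell(w)\}$.

Our first regulator approximately tests whether $w$ lies in the convex hull of $F$. Its premise is that every halfspace behaves like a halfspace in constantly many dimensions plus independent noise.

Let $\tau$ be a small constant multiple of $\epsilon$. Let $\phi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\tau,\infty)$, and be linear in between. The centered one-dimensional members of $\mathcal P$ with variance at most $2$ are totally bounded in the Wasserstein distance $W_1$. Fix a finite $\tau^2$-net $\mathcal N$ consisting of such members, and define

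$$\Psi(a)=\min_{\pi\in\mathcal N}\ \mathbb E\,\phi\big(y(a(x)+\xi)\big),\qquad \xi\sim\pi\text{ independent of }(x,y).$$

Finitely supported approximations to the members of $\mathcal N$ are built into the algorithm, so $\Psi$ can be estimated by sampling. Write $[a](x)$ for the point of $\tau^2\mathbb Z\cap[-1/\tau,1/\tau]$ nearest to $a(x)$.

> **Algorithm 2: SharpRegulator**
>
> 1. Use a sample to choose coordinates on the affine hull of the support in which $|\mathbb Ex|\le\tau^2$ and $\frac12I\preceq\mathbb E\bar x\bar x^\top\preceq2I$. Express all affine functions in these coordinates. If $w=0$ there, replace it by the constant $-1$. Scale $w$ to unit length.
> 2. Let $V_0$ be spanned by $w$ and the constant function, and let $J=\lceil\tau^{-6}\rceil$. For $j=0,\dots,J-1$:
>    - Choose a $\tau^2$-net $N_j$ of the unit ball of $V_j$.
>    - For each $a\in N_j$ and each value of the pair $(y,[a](x))$, let $G$ be the indicator of that value. Compute the subspace $U(G)$ of Lemma 2 with $\eta=\tau^5$.
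>    - Let $V_{j+1}$ be the span of $V_j$ and these subspaces.
> 3. Let $P_j$ be the orthogonal projection onto $V_j$, and let $\Delta_j=P_{j+1}-P_j$. Let $\Pi$ consist of the points $p$ of a $\tau^2$-net of the unit ball of $V_J$ that satisfy
> $$\widehat\Psi(P_jp)\le\gamma+C_0\tau+(2/\tau)|\Delta_jp|\quad\text{for all }j<J.\tag{2}$$
> Here $\widehat\Psi$ estimates $\Psi$ within $\tau$, and $C_0$ is a large absolute constant.
> 4. If $\operatorname{conv}\Pi$ is within distance $2\tau^2$ of the ray $\{\lambda w:\lambda\ge0\}$, accept. Otherwise return a unit vector $\ell\in V_J$ with $\langle\ell,w\rangle\le0$ and $\langle\ell,p\rangle>2\tau^2$ for all $p\in\Pi$.

Our second regulator looks for a point so deep among the mistakes of $w$ that every good halfspace must classify it correctly. For a finite multiset $S\subset\mathbb R^d$ and a symmetric matrix $M$, put $q_M(x)=\bar x^\top M\bar x$ and

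$$\mathrm{SS}_S(M)=\min_t\sum_{x\in S}(q_M(x)-t)^2,\qquad\|M\|_S^2=\sum_{x,x'\in S}(\bar x^\top M\bar x')^2.$$

The *spread* $\mathrm{sp}(S)$ is the least $\theta$ with $\mathrm{SS}_S(M)\le\theta\|M\|_S^2$ for all $M$. Both sides are quadratic forms in $M$. Linear algebra therefore either certifies $\mathrm{sp}(S)\le\theta$ or finds a violating $M$.

Let $A\ge1$ be the absolute constant of Lemma 6 in the Appendix, and set

$$L=256A\log_2^2(32m),\qquad\Lambda=64m(L+2).$$

> **Algorithm 3: FastRegulator**
>
> 1. For $s=\pm1$, estimate $p_s=\Pr[y=s,\ h_w(x)\ne s]$ within $\epsilon/8$. Accept if both estimates are at most $\Lambda\gamma+3\epsilon/8$. Otherwise fix an $s$ whose estimate is larger.
> 2. Draw a sample $X$ of $n=\mathrm{poly}(d,m,1/\delta)$ points conditioned on $y=s$ and $h_w(x)\ne s$. Let $b=n/(8m)$, and start with the partition $\{X\}$.
> 3. While some part $S$ has at least $b/2$ points:
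>    - If $\mathrm{sp}(S)\le L/b$, return $\ell(v)=s\,v(z)$, where $z$ is the mean of $S$.
>    - Otherwise find a violating $M$. Let $t_0$ be a median of $q_M$ on $S$, let $\psi(t)=(t-t_0)|t-t_0|$, and let $g=\psi\circ q_M$. Draw $\omega$ uniformly from $[\min_Sg,\max_Sg)$ and split $S$ into $\{g\le\omega\}$ and $\{g>\omega\}$.
> 4. If no such part remains, restart Step 3 from $\{X\}$, at most $O(\log(1/\delta))$ times.

## 4 Theoretical Guarantees

The following assumption takes the place of an oracle.

**Assumption 1 (Group features).** The feature distribution of every group belongs to a known family $\mathcal P$.

### 4.1 The Convexity Gap

**Proposition 1.** We have $em\le\kappa(\mathcal L_m)\le2em+e-1$. In particular, $e\le\kappa(\mathcal L)\le3e-1$. Moreover, $2\le\kappa(\mathcal G)\le\kappa(\mathcal L)$.

*Proof.* For the upper bound, let $w=\sum_iv_i$ and $\gamma=\max_i\mathrm{err}^0(v_i)$. For a component $j$ and a sign $s$, let $E_{j,s}$ be the event that $x$ comes from component $j$ and $s\,w(x)<0<s\,v_1(x)$. Put $\beta_{j,s}=\Pr[E_{j,s},\,y=-s]$.

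If $E_{j,s}$ has positive probability, then $x$ conditioned on it is log-concave. Its mean $z$ has $s\,w(z)<0$, so $s\,v_i(z)<0$ for some $i$. By Fact 1(b),

$$\Pr[E_{j,s}]/e\le\Pr[E_{j,s},\ s\,v_i(x)\le0]\le\gamma+\beta_{j,s}.$$

Hence $\Pr[E_{j,s},\,y=s]\le e\gamma+(e-1)\beta_{j,s}$.

Let $\alpha=\Pr[yw<0,\ yv_1\le0]$. The events defining $\alpha$ and the $\beta_{j,s}$ are disjoint mistakes of $v_1$, so $\alpha+\sum\beta_{j,s}\le\gamma$. Therefore

$$\Pr[yw<0]=\alpha+\sum_{j,s}\Pr[E_{j,s},\,y=s]\le(2em+e-1)\gamma.$$

For the lower bound, take features $(z,\xi)\in\mathbb R^m\times\mathbb R^{m\times n}$, all labels $+1$, and $m$ equally likely components. In component $j$, let $z$ be the $j$th basis vector. Let row $j$ of $\xi$ have independent entries distributed as $1-\mathrm{Exp}(1)$, and let the other rows vanish. For $t>0$, put

$$v_{ji}=\xi_{ji}+t(1-2mz_j).$$

This function errs only on component $j$, and its error tends to $1/(em)$ as $t\to0$. On component $j$, the sum of all the functions is $\sum_i\xi_{ji}-nmt$. For fixed $t$, this is negative with probability tending to $1$ as $n\to\infty$. Taking $m=1$ and Gaussian entries gives $\kappa(\mathcal G)\ge2$. ∎

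### 4.2 MinimaxCut

**Lemma 1.** Given $(c,\epsilon)$-regulators and $\rho$-feasible targets, MinimaxCut returns with probability at least $1-\delta$ a halfspace with $\mathrm{err}_k(w)\le c\gamma_k+\epsilon$ for all $k$. Without given targets, $O(c/\epsilon)$ runs yield $\max_k\mathrm{err}_k(w)\le c\,\mathrm{OPT}_\rho+2\epsilon$.

*Proof.* Give each regulator call failure probability $\delta/(KT)$. Let the unit vector $w^*$ witness feasibility. Every $v$ within distance $\rho$ of $w^*$ has $\mathrm{err}_k^0(v)\le\gamma_k$ for all $k$, so no cut removes any of this ball.

Each cut multiplies the volume of $\mathcal E$ by at most $e^{-1/(2(d+2))}$ [16]. After $T$ cuts, its volume would be smaller than that of the ball. Hence all regulators accept in some round.

For the second claim, use a common target $\gamma=0,\epsilon/c,2\epsilon/c,\dots$ and keep the first output, dividing $\delta$ among the runs. Every $\gamma>\mathrm{OPT}_\rho$ is $\rho$-feasible, and acceptance is sound even for infeasible targets. ∎

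### 4.3 SharpRegulator

**Theorem 1.** Let $\mathcal P\subseteq\mathcal L$ be closed under affine images and products, as $\mathcal L$ and $\mathcal G$ are. Fix $\epsilon>0$. Under Assumption 1, MinimaxCut with SharpRegulator finds, with probability at least $1-\delta$, a halfspace with

$$\max_k\mathrm{err}_k(w)\le\kappa(\mathcal P)\cdot\mathrm{OPT}_\rho+\epsilon.$$

Given $\rho$-feasible targets, it achieves $\mathrm{err}_k(w)\le\kappa(\mathcal P)\gamma_k+\epsilon$ for every $k$. Its sample size and running time are polynomial in $d$, $K$, $1/\delta$ and $\log(1/\rho)$.

The exponent of $d$ depends on $\epsilon$, and the leading constant grows like a tower in $1/\epsilon$. The purpose of this theorem is to locate the threshold.

We first show that any event is nearly independent of every direction orthogonal to a subspace of constant dimension.

**Lemma 2.** Fix $\eta\in(0,1)$. Let $x$ be log-concave and full-dimensional with $\operatorname{Cov}(x)\preceq2I$, and let $G=G(x,y)\in\{0,1\}$. With $\mathrm{poly}(d,1/\delta)$ samples and time, we can find a subspace $U(G)$ of linear functions whose dimension is bounded in terms of $\eta$ alone. With probability at least $1-\delta$, it satisfies

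$$|\operatorname{Cov}(G,\theta(\langle u,x\rangle))|\le\eta$$

for every $1$-Lipschitz $\theta$ and every $u\perp U(G)$ with $|u|\le1$.

*Proof.* Consider $L^2(\mathbb R)$ with the weight $Ce^{-c|z|}$ of Fact 1(b). Polynomials are dense in this space because the weight has exponential tails. The $1$-Lipschitz functions vanishing at $0$ form a compact subset, by Arzelà–Ascoli and dominated convergence. Thus a finite list of polynomials approximates all of them within $\eta/8$. Let $q$ bound the degrees in the list, and let $B$ bound the norms of their derivatives. Both depend only on $\eta$.

Let $\widehat{\mathbb E}$ denote a sample average. By Lemma 5 in the Appendix, we may assume that all polynomials $p$ of degree at most $q$ satisfy

$$\tfrac12\mathbb Ep^2\le\widehat{\mathbb E}p^2\le2\mathbb Ep^2,\qquad|\widehat{\operatorname{Cov}}(G,p)-\operatorname{Cov}(G,p)|\le\tfrac\eta8\sqrt{\operatorname{Var}p}.$$

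The form $\widehat{\mathbb E}\langle\nabla f,\nabla p\rangle$ is then positive definite on these polynomials modulo constants. By solving a linear system, find $f$ of degree at most $q$ such that

$$\widehat{\mathbb E}\langle\nabla f,\nabla p\rangle=\widehat{\operatorname{Cov}}(G,p)\quad\text{for all such }p.\tag{3}$$

Let $H=\widehat{\mathbb E}\,\nabla f\nabla f^\top$. Taking $p=f$ and using Fact 1(d) gives

$$\operatorname{tr}H=\widehat{\operatorname{Cov}}(G,f)\le\sqrt{2\operatorname{Var}f}\le\sqrt{4C_P\,\mathbb E|\nabla f|^2}\le\sqrt{8C_P\operatorname{tr}H}.$$

So $\operatorname{tr}H\le8C_P$. Let $U(G)$ be spanned by the eigenvectors of $H$ with eigenvalue above $\eta^2/(8B^2)$. Its dimension is at most $64C_PB^2/\eta^2$.

Fix $\theta$ and a nonzero $u$ as in the statement. Write $\langle u,x\rangle=\mu+\sigma z$, where $z$ has mean $0$ and variance $1$, and $\sigma\le\sqrt2$. Choose $R$ from the list to approximate $z\mapsto(\theta(\mu+\sigma z)-\theta(\mu))/\sigma$, and put $p=\theta(\mu)+\sigma R(z)$. Then

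$$\|p-\theta(\langle u,x\rangle)\|_2\le\eta/4,\qquad\operatorname{Var}p\le4,\qquad\nabla p=R'(z)u.$$

By (3) and Cauchy–Schwarz,

$$|\widehat{\operatorname{Cov}}(G,p)|\le\sqrt{2B^2\cdot u^\top Hu}\le\eta/2.$$

The sampling error and the approximation error each add at most $\eta/4$. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to show that Algorithm 2 is a $(\kappa(\mathcal P),O(\tau))$-regulator.

Step 1 is implemented by normalizing the empirical mean and covariance, using Lemma 5 in degree one. Replacing $w=0$ by $-1$ does not change the classifier, and every cut has $\ell(0)\le0$. By induction, the dimensions of the $V_j$ and the sizes of all nets are bounded in terms of $\tau$. This gives the running time. Assume from now on that all estimates succeed. Because $\phi$ is $(1/\tau)$-Lipschitz, $\Psi$ is $(2/\tau)$-Lipschitz.

*Cuts are valid.* Let $v\in F$. Since $\gamma<1$, $v$ is nonzero in the new coordinates, and we scale it to unit length. By Fact 1(c),

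$$\mathbb E\phi(yv(x))\le\gamma+O(\tau).$$

Fix $j<J$ and write $v=P_jv+\Delta_jv+u$. The vector $u$ is orthogonal to $V_{j+1}$, so it has no constant term. Choose $a\in N_j$ within $\tau^2$ of $P_jv$. By Chebyshev's inequality, $[a](x)$ is within $\tau^2$ of $a(x)$ except with probability at most $2\tau^2$. Therefore

$$\mathbb E\phi\big(y([a](x)+u(x))\big)\le\gamma+O(\tau)+(2/\tau)|\Delta_jv|.$$

Replace $u(x)$ by an independent copy $\xi$. Up to sign, the expectation changes by

$$\sum_{s,t}\operatorname{Cov}\Big(\mathbf 1\{y=s,\ [a](x)=t\},\ \phi\big(s(t+u(x))\big)\Big).$$

There are $O(\tau^{-3})$ terms, and Lemma 2 bounds each in absolute value by $\eta/\tau=\tau^4$. The change is thus $O(\tau)$.

Next center $\xi$, which shifts it by at most $\tau^2$. Its law belongs to $\mathcal P$ and has variance at most $2$. Replace that law by the nearest member of $\mathcal N$, and replace $[a]$ by $P_jv$. Each of these steps costs $O(\tau)$. We obtain

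$$\Psi(P_jv)\le\gamma+O(\tau)+(2/\tau)|\Delta_jv|\quad\text{for all }j<J.$$

For large enough $C_0$, the net point $p$ nearest to $P_Jv$ therefore satisfies (2). If the regulator does not accept, the vector $\ell$ of Step 4 exists by convex separation, and

$$\langle\ell,v\rangle=\langle\ell,P_Jv\rangle\ge\langle\ell,p\rangle-\tau^2>0.$$

*Acceptance is sound.* Suppose $|\sum_i\alpha_ip_i-\lambda w|\le2\tau^2$, where $p_i\in\Pi$, $\alpha$ is a probability vector, and $\lambda\ge0$. Since $\sum_j|\Delta_jp_i|^2\le1$ for each $i$, some $j$ satisfies

$$\sum_i\alpha_i|\Delta_jp_i|^2\le1/J\le\tau^6.$$

The indices with $|\Delta_jp_i|>\tau^2$ have total weight at most $\tau^2$. Discard them, and let $\alpha'$ be the renormalized weights. Since $P_jw=w$, the vector

$$r=(\lambda+\tau^2)w-\sum_i\alpha_i'P_jp_i$$

has length at most $5\tau^2$. Put $a_i=P_jp_i+r$. By (2) and the Lipschitz bound on $\Psi$,

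$$\sum_i\alpha'_ia_i=(\lambda+\tau^2)w,\qquad\Psi(a_i)\le\gamma+O(\tau).$$

Let $\pi_i$ attain the minimum in $\Psi(a_i)$.

We now turn these noisy classifiers into halfspaces for another distribution in $\mathcal P$. Append to $x$ independent features $\xi_{i,1},\dots,\xi_{i,n}\sim\pi_i$ for each $i$. The enlarged feature distribution lies in $\mathcal P$ by closure under products. Since $\phi(t)\ge\mathbf 1\{t\le0\}$, every affine function $a_i(x)+\xi_{i,l}$ has $\mathrm{err}^0$ at most $\gamma+O(\tau)$.

The combination of these functions with weights $\alpha_i'/n$ is $(\lambda+\tau^2)w(x)+\zeta_n$, where $\mathbb E\zeta_n^2\le2/n$. Definition 1 gives

$$\Pr\big[y\big((\lambda+\tau^2)w(x)+\zeta_n\big)<0\big]\le\kappa(\mathcal P)(\gamma+O(\tau)).$$

Letting $n\to\infty$ gives the same bound for $\Pr[yw(x)<0]$. This probability equals $\mathrm{err}(w)$, because $w\neq0$ vanishes with probability zero. Finally, $\kappa(\mathcal P)\le3e-1$, so the additive error is $O(\tau)$. ∎

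The algorithm never uses the value of $\kappa(\mathcal P)$.

### 4.4 FastRegulator

**Theorem 2.** Under Assumption 1 with $\mathcal P=\mathcal L_m$, MinimaxCut with FastRegulator finds, with probability at least $1-\delta$, a halfspace with

$$\max_k\mathrm{err}_k(w)\le O(m\log^2(2m))\cdot\mathrm{OPT}_\rho+\epsilon.$$

Given $\rho$-feasible targets, it achieves $\mathrm{err}_k(w)\le O(m\log^2(2m))\gamma_k+\epsilon$, even if the features of group $k$ are only within total variation distance $\gamma_k$ of a member of $\mathcal L_m$. Its sample size and running time are polynomial in $d$, $K$, $m$, $1/\epsilon$, $1/\delta$ and $\log(1/\rho)$.

The algorithm does not observe component labels, and the components need not be separated. We use two lemmas. The first shows that small spread certifies depth.

**Lemma 3.** Suppose $|S|\ge b/2$ and $\mathrm{sp}(S)\le L/b$, and let $z$ be the mean of $S$. Every affine $f$ with $f(z)\ge0$ is nonnegative on at least $b/(4(L+2))$ points of $S$.

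*Proof.* Subtracting $f(z)$, we may assume $\sum_Sf=0$. The claim is immediate if $f$ vanishes on $S$, so normalize $\sum_Sf^2=1$. The matrix $M=ff^\top$ has $\|M\|_S=1$. Hence

$$\sum_Sf^4=\mathrm{SS}_S(M)+1/|S|\le(L+2)/b.$$

Hölder's inequality gives $1\le(\sum_S|f|)^2\sum_Sf^4$. If $f$ is positive at $N$ points, then $\sum_S|f|=2\sum_S\max(f,0)\le2\sqrt N$. Combining these inequalities proves the claim. ∎

The second lemma shows that the splitting procedure finds such a set.

**Lemma 4.** Suppose $X$ contains disjoint sets $Q_j$, each of size at least $b$ and of total size at least $n/2$. Suppose every $R\subseteq Q_j$ with $|R|\ge|Q_j|/2$ has $\mathrm{sp}(R)\le A/b$. Then Step 3 returns with probability at least $1/2$, and it makes fewer than $n$ splits.

*Proof.* Each split creates two nonempty parts, which bounds the number of splits.

For the analysis, maintain a *core* $R_j\subseteq Q_j$, initially all of $Q_j$. Call it *live* while $|R_j|\ge|Q_j|/2$. When the part containing a live core is split, let $\mu_j$ be the mean of $q_M$ on that core. Delete from the core every $x$ for which $\omega$ separates $g(x)$ from $\psi(\mu_j)$. Each live core thus stays within a single part.

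Consider a split of $S$, conditioned on the past. Put

$$Z=\max_Sg-\min_Sg,\qquad E=\sum_S|g|=\sum_S(q_M-t_0)^2.$$

Call $\{g>\omega\}$ the *small side* if $\omega\ge0$, and $\{g\le\omega\}$ otherwise. Since $t_0$ is a median, the small side has at most $|S|/2$ points. Its expected size is $E/Z$.

Summing over the live cores in $S$,

$$\sum_j\mathrm{SS}_{R_j}(M)\le\frac Ab\sum_j\|M\|_{R_j}^2\le\frac Ab\|M\|_S^2\le\frac AL\,E.$$

The middle inequality holds because the cores are disjoint. The last holds because $M$ is violating.

We also have $|\psi(t)-\psi(t')|\le|t-t'|(|t-t_0|+|t'-t_0|)$, and Jensen's inequality gives $\sum_j|R_j|(\mu_j-t_0)^2\le E$. By Cauchy–Schwarz, the expected number of deletions is

$$\frac1Z\sum_j\sum_{x\in R_j}|g(x)-\psi(\mu_j)|\le\frac1Z\sqrt{\frac{AE}L}\cdot2\sqrt E=2\sqrt{\frac AL}\cdot\frac EZ.$$

Only parts of size at least $b/2$ are split, so each point lies on a small side at most $\log_2(4n/b)=\log_2(32m)$ times. The expected total number of deletions is therefore at most

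$$2\sqrt{A/L}\cdot n\log_2(32m)=n/8.$$

If Step 3 ends without returning, all parts have fewer than $b/2$ points, so no core is live. This requires more than $n/4$ deletions, which has probability at most $1/2$ by Markov's inequality. ∎

*Proof of Theorem 2.* We show that Algorithm 3 is a $(2\Lambda,\epsilon)$-regulator and apply Lemma 1. Acceptance implies $p_{+1}+p_{-1}\le2\Lambda\gamma+\epsilon$. Otherwise $p_s>\Lambda\gamma+\epsilon/4$, so $X$ can be drawn efficiently by rejection. Let $Q$ be the distribution of its points.

Fix $v^\circ\in F$, and consider the convex set

$$W=\{x:h_w(x)\ne s,\ s\,v^\circ(x)>0\}.$$

The events $\{x\in W\}$ and $\{y=s,\ h_w(x)\ne s\}$ differ only on mistakes of $v^\circ$. Let $\nu\in\mathcal L_m$ be within total variation distance $\gamma$ of the feature distribution. Then $p_sQ$ is within $L^1$ distance $3\gamma$ of the restriction of $\nu$ to $W$. After normalizing, $Q$ is within total variation distance $3\gamma/p_s\le1/16$ of $\nu(\cdot\mid W)\in\mathcal L_m$.

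We can thus couple $X$ with an i.i.d. sample $X'$ from $\nu(\cdot\mid W)$ so that, with high probability, they differ in at most $n/8$ positions. Divide $X'$ into sets $X'_j$ according to component. Keep index $j$ if $|X_j'|\ge2b$ and at least half of $X_j'$ is unchanged in $X$. Let $Q_j$ be its unchanged part.

We lose at most $n/8$ changed points, at most $2bm=n/4$ points in small components, and at most $n/8$ unchanged points in mostly changed components. So the $Q_j$ cover at least half of $X$. Any half of $Q_j$ is at least a quarter of $X_j'$, and has spread at most $A/b$ by Lemma 6. By Lemma 4, the regulator returns a functional with high probability.

Every point of $X$ has $s\,w(x)\le0$, so $\ell(w)\le0$. Now suppose $\ell(v)\le0$. By Lemma 3, the set $\{s\,v(x)\le0\}$ contains at least $2n/\Lambda$ points of $X$. Uniform convergence over halfspaces gives it $Q$-measure at least $1/\Lambda$. Hence $\mathrm{err}^0(v)\ge p_s/\Lambda>\gamma$, and $v\notin F$. ∎

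## 5 Extension to False Positive/Negative Rates

To control the two kinds of error separately, divide each group into two *cells* by conditioning on the label. The error on a cell is a false positive or false negative rate. Theorems 1 and 2 apply with cells as groups whenever the cells satisfy their assumptions. For log-concave cells, a simpler regulator achieves an explicit optimal factor.

**Theorem 3.** Suppose every cell has log-concave features. Given $\rho$-feasible targets $\gamma_k$ for the cells, we can find, with probability at least $1-\delta$, a halfspace whose error on each cell is at most $e\gamma_k+\epsilon$. The time is polynomial in $d$, $K$, $1/\epsilon$, $1/\delta$ and $\log(1/\rho)$. For every $c<e$, achieving $c\gamma_k+\epsilon$ is NP-hard for some constant $\epsilon>0$.

*Proof.* Consider a cell with label $s$ and target $\gamma$. Estimate $p=\mathrm{err}(w)$ within $\epsilon/4$, and accept if the estimate is at most $e\gamma+3\epsilon/4$. Otherwise $p>e\gamma+\epsilon/2$. Return $\ell(v)=s\,v(z)$, where $z$ is the average of $\lceil36d/(\epsilon^2\delta)\rceil$ misclassified points. Clearly $\ell(w)\le0$.

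The distribution $Q$ of misclassified points is log-concave. By Markov's inequality in the coordinates that make $Q$ isotropic, with probability at least $1-\delta$ every affine $v$ satisfies

$$|v(z)-\mathbb E_Qv|\le(\epsilon/6)\sqrt{\operatorname{Var}_Qv}.$$

If $\ell(v)\le0$, Fact 1(b) then gives $Q(s\,v\le0)\ge1/e-\epsilon/6$. So $\mathrm{err}^0(v)\ge p/e-\epsilon/6>\gamma$, and the cut is valid. Lemma 1 now gives the algorithm.

For hardness, apply the reduction of Theorem 4 below to the example of Proposition 1 with $m=1$. Every group it creates has a single label and is therefore a cell. ∎

## 6 Hardness Results

The groups in this section are described explicitly, so the obstacles are purely computational.

Both reductions use groups consisting of one labeled point to impose linear constraints. Classifying the origin as positive forces a positive intercept, which we scale to $1$. Write $w=(1,w')$. For $c\ne0$, consider the point $z/c$ with label $\operatorname{sign}(c)$. Classifying it correctly implies $c+\langle w',z\rangle\ge0$, and the strict inequality implies correct classification. We can thus impose any inequality whose constant term is nonzero.

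### 6.1 Every Convexity Gap Yields Hardness

**Theorem 4.** Let $\mathcal P$ be closed under affine images, and let $0<c<\kappa(\mathcal P)$. There are constants $\gamma,\Gamma$ with $c\gamma<\Gamma<1$, and a distribution $D_0$ with features in $\mathcal P$, for which the following problem is NP-hard. The input is a list of groups, each a labeled point or the image of $D_0$ under a given affine map of the features. The task is to distinguish between two cases:

- $\mathrm{OPT}_\rho\le\gamma$, for an inverse polynomial $\rho$;
- every halfspace has error greater than $\Gamma$ on some group.

Together with Theorem 1, this makes $\kappa(\mathcal L)$ and $\kappa(\mathcal G)$ exact thresholds. Together with Proposition 1, it rules out factors below $em$ in Theorem 2.

*Proof.* Since $c<\kappa(\mathcal P)$, there are a distribution $D_0$ and functions $v_1,\dots,v_r$ whose average $\bar v$ satisfies $\Pr[y\bar v<0]>c\max_i\mathrm{err}^0(v_i)$. By continuity of measure, we can choose $\gamma$, $\Gamma$ and $\eta\in(0,1)$ such that $c\gamma<\Gamma$ and

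$$\Pr[yv_i(x)\le\eta|\bar x|]\le\gamma\ \text{ for all }i,\qquad\Pr[y\bar v(x)<-\eta|\bar x|]>\Gamma.\tag{4}$$

After scaling, perturbing, and decreasing $\eta$, we may take $\eta$ and the $v_i$ rational, with $|v_i|\le1$. By (4), every function within distance $\eta$ of $\bar v$ has error above $\Gamma$. Put $\theta=\eta/(3r)$.

We reduce from Label Cover. An instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_{ab}:\Sigma\to\Sigma$ for each edge $(a,b)$. A labeling satisfies the edge if $\pi_{ab}$ sends the label of $a$ to the label of $b$. For some constant alphabet, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\theta/4$ fraction of the edges [1, 28].

Let $\zeta=\theta/(2|\Sigma|)$. The vector $w'$ has coordinates $p_{a,\sigma}$ for left vertices and $q_{b,\sigma}$ for right vertices, where $\sigma\in\Sigma$. Use point groups to force a positive intercept and to impose, for all vertices, edges and labels,

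$$p_{a,\sigma},\,q_{b,\sigma}\ge-\zeta,\qquad\Big|\sum_\sigma p_{a,\sigma}-1\Big|\le\zeta,\qquad\sum_\sigma q_{b,\sigma}\le1+\zeta,\qquad q_{b,\pi_{ab}(\sigma)}\ge p_{a,\sigma}-\zeta.$$

For each left vertex $a$ and each map $g:\Sigma\to\{1,\dots,r\}$, add one more group. To sample from it, draw $(x,y)\sim D_0$, set feature $(a,\sigma)$ to $v_{g(\sigma)}(x)-1$ for each $\sigma$, and set all other features to zero. On this group, $w$ computes

$$f_{a,g}(x)=\sum_\sigma p_{a,\sigma}v_{g(\sigma)}(x)+1-\sum_\sigma p_{a,\sigma}.$$

The construction has polynomial size, and all its feature distributions belong to $\mathcal P$.

*Completeness.* Let $p$ and $q$ be the indicators of a satisfying labeling. Every constraint holds with slack at least $\zeta$, and each $f_{a,g}$ is one of the $v_i$. By (4), $\mathrm{OPT}_\rho\le\gamma$ when $\rho$ is a small constant multiple of $1/|w|$.

*Soundness.* Suppose all group errors are at most $\Gamma<1$. Then all constraints hold. We claim that every left vertex $a$ has a label $\sigma_a$ with $p_{a,\sigma_a}\ge\theta$.

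If not, the partial sums of $(p_{a,\sigma})_\sigma$, in any fixed order, move from $0$ to within $\zeta$ of $1$ in steps of size at most $\theta$. Cut the order where the partial sums first reach $1/r,2/r,\dots,(r-1)/r$. Each of the $r$ resulting blocks has sum within $2\theta$ of $1/r$. Let $g$ send each label to its block. Then

$$|f_{a,g}-\bar v|\le2r\theta+\zeta\le\eta.$$

This group has error above $\Gamma$, a contradiction.

For every edge $(a,b)$, the label $\pi_{ab}(\sigma_a)$ consequently belongs to the list $\{\sigma:q_{b,\sigma}\ge\theta/2\}$. The positive entries of $q_b$ sum to at most $1+\zeta+|\Sigma|\zeta\le2$, so this list has at most $4/\theta$ members. Label each $a$ by $\sigma_a$, and label each $b$ by a random member of its list. In expectation, this satisfies at least a $\theta/4$ fraction of the edges. ∎

### 6.2 Weighted Error Is Harder than Minimax Error

**Theorem 5.** Fix a rational $\gamma\in(0,1)$. Given log-concave groups and weights $\lambda_k\ge0$, it is NP-hard to approximate $\inf_w\sum_k\lambda_k\mathrm{err}_k(w)$ within any constant factor. This holds even if some halfspace has error at most $\gamma$ on every group.

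*Proof.* Take a Hitting Set instance on $\{1,\dots,n\}$ with optimum $t$. It is NP-hard to approximate $t$ within any constant [29].

Let $w'$ have coordinates $u_i,z_i$ for $i\le n$. Use point groups of weight $n$ to force a positive intercept and to impose

$$\gamma z_i\le u_i+1\ \text{ for each }i,\qquad\sum_{i\in S}u_i\ge3|S|\ \text{ for each set }S.$$

For each $i$, add a group of weight $1$ with positive labels. Its feature corresponding to $u_i$ is $-1$, its feature corresponding to $z_i$ is a uniform $\xi\in[0,1]$, and its other features vanish. Its error is $\Pr[\xi z_i\le u_i-1]$.

Given a hitting set $I$, put $u_i=4n$ and $z_i=4n/\gamma$ for $i\in I$, and put $u_i=z_i=0$ otherwise. All constraints hold strictly. Groups indexed by $I$ have error at most $\gamma$, and all other groups have error zero. This proves the promise and bounds the weighted optimum by $\gamma t$.

Conversely, a halfspace that misclassifies a point group has weighted error at least $n\ge t$. For any other halfspace, $\{i:u_i\ge3\}$ is a hitting set. Each of its members indexes a group with error at least $\gamma(u_i-1)/(u_i+1)\ge\gamma/2$. The weighted optimum therefore lies in $[\gamma t/2,\gamma t]$. ∎

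## 7 Conclusion

For log-concave groups, minimax-fair linear classification can be approximated within an absolute constant in polynomial time, although the weighted problem to which it is usually reduced cannot be unless P = NP. The best possible constant is the convexity gap of the 0/1 loss on a single group.

Two questions remain open. We have characterized the threshold $\kappa(\mathcal L)$ but have not computed it, and it may equal its lower bound $e$. We also do not know whether the exact threshold can be reached in time polynomial in $1/\epsilon$, as it can for false positive and false negative rates.

## Appendix: Sampling Lemmas

**Lemma 5.** Let $x\in\mathbb R^d$ be log-concave, and let $G(x,y)\in[0,1]$. Draw $n\ge C_q(d+1)^{2q}/(\eta^2\delta)$ samples. With probability at least $1-\delta$, all polynomials $p,p'$ of degree at most $q$ satisfy

$$|\widehat{\mathbb E}[Gpp']-\mathbb E[Gpp']|\le\eta\,\|p\|_2\|p'\|_2.$$

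*Proof.* Work on the affine hull of the support. Take an $L^2$-orthonormal basis $p_1,\dots,p_N$ of the polynomials of degree at most $q$, where $N\le(d+1)^q$. By Cauchy–Schwarz and Fact 1(c), each $Gp_ip_j$ has variance at most $C_q$. The matrix of estimation errors thus has expected squared Frobenius norm at most $N^2C_q/n\le\eta^2\delta$. By Markov's inequality, its operator norm is at most $\eta$ with probability at least $1-\delta$. ∎

**Lemma 6.** There is an absolute constant $A\ge1$ with the following property. Let $X$ consist of $n\ge\mathrm{poly}(d,1/\delta)$ independent samples from a log-concave distribution on $\mathbb R^d$. With probability at least $1-\delta$, every $R\subseteq X$ with $|R|\ge n/4$ has $\mathrm{sp}(R)\le A/n$.

*Proof.* Spread is unchanged by a change of affine coordinates on the support, so assume $\mathbb E\bar x\bar x^\top=I$. Fact 1(d) gives

$$\operatorname{Var}q_M\le4C_P\,\mathbb E|M\bar x|^2=4C_P\|M\|_F^2.$$

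By Lemma 5, with high probability all $M$ and $R$ satisfy

$$\mathrm{SS}_R(M)\le\sum_{x\in X}(q_M(x)-\mathbb Eq_M)^2\le8C_P\,n\|M\|_F^2.$$

By Fact 1(c), there is an absolute constant $c_0>0$ with $\Pr[|v(x)|\le c_0]\le1/16$ for every unit $v$. By uniform convergence over slabs, with high probability each set $\{|v(x)|\le c_0\}$ contains at most $n/8$ sample points. Hence

$$B_R:=\sum_{x\in R}\bar x\bar x^\top\succeq(c_0^2n/8)I\quad\text{whenever }|R|\ge n/4.$$

It follows that $\|M\|_R^2=\operatorname{tr}(MB_RMB_R)\ge(c_0^2n/8)^2\|M\|_F^2$. The lemma holds with $A=\max\{1,\,512C_P/c_0^4\}$. ∎
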